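# Online Optimization with Predictions and Switching Costs: Diminishing Returns and the Timing of Forecasts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Known bounds for online convex optimization with switching costs shrink as the prediction window grows. They do not say whether each further step of prediction is worth less than the previous one. We prove that, with a quadratic switching cost, it is never worth more. This holds for the optimal worst-case regret and competitive ratio on every class of convex cost sequences, and for the optimal expected regret under every discrete prior. It follows from a stronger fact: optimal performance is jointly convex in the release times of all forecasts, measured on an explicit clock. We obtain a necessary and sufficient condition for a fixed release schedule to be as good as a random one on every instance, and we determine all possible regret curves. For an arbitrary convex switching cost, we find the largest factor by which the marginal value of prediction can grow in one step. Growth is impossible only for quadratics. We also give two proximal algorithms that convert between prediction windows.**

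## I. Introduction

In online convex optimization (OCO) with switching costs, a decision maker chooses actions $x_1,\dots,x_T$. At each stage it pays a convex cost $f_t(x_t)$ and a penalty for moving. In applications such as economic dispatch and trajectory tracking, the next $W$ costs are known in advance. Li, Qu and Li [1] studied this model with a quadratic penalty and proved upper and lower regret bounds that decay exponentially in $W$. Such bounds leave two questions open for someone who has to choose a forecast.

*Marginal value:* Suppose that a third step of prediction brings almost no improvement in some application. Can a fourth step bring a large one? An exponential upper bound allows the regret to stay flat and then drop. The general theory of information does not exclude this either, since the value of information is often nonconcave [2], [3].

*Timing:* Forecasts are often issued in batches, so some costs are known much further ahead than others. Which rolling window is as good as a given irregular schedule?

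The closest results we know concern quadratic stage costs. For linear quadratic control, Yu et al. [4] compute the optimal cost for each window under i.i.d. disturbances. For general disturbances they bound the marginal value by a decaying exponential, which does not compare one step with the next. Millner and Heyen [5] compute the value of forecast accuracy at each lead time in a quadratic model with adjustment costs. For general convex costs, the literature bounds the performance of particular algorithms at a fixed window [6]–[9].

*Contribution of this paper:* We answer both questions for constrained and possibly nonsmooth convex costs. The main theorem replaces a random release schedule by its average without increasing the cost on any instance (Theorem 3). Diminishing returns follow, with a geometric factor when the costs are strongly convex (Theorem 4). Both statements have exact converses (Theorems 5 and 6). We then determine by how much diminishing returns can fail under every other convex switching cost (Theorem 7).

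Theorem 3 is an existence result, so we also give two explicit conversions. The first combines algorithms with windows $W$ and $W+2$ into one with window $W+1$. The second uses extra prediction to reduce the regret of any given algorithm, by a factor within 2 of the best possible on long horizons.

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $x'$ for the transpose, $[T]=\{1,\dots,T\}$ and $k^+=\max(k,0)$. A convex function defined on a subset of $\mathbb R^n$ is extended by $+\infty$. Its subdifferential is $\partial f$, and its conjugate is $f^*(p)=\sup_x\{p'x-f(x)\}$.

## II. Problem Formulation

Let $X\subset\mathbb R^n$ be compact and convex, with $x_0=0\in X$. Fix $\beta>0$ and $\alpha\ge0$. An *instance* is a sequence $f=(f_1,\dots,f_T)$ of continuous functions on $X$ such that each $f_t-\frac\alpha2\|\cdot\|^2$ is convex. The cost of $x\in X^T$ is
$$C_f(x)=\sum_{t=1}^T\Big(f_t(x_t)+\frac\beta2\|x_t-x_{t-1}\|^2\Big).\tag{1}$$

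A *schedule* is an integer vector $\tau$ with
$$0\le\tau_1\le\dots\le\tau_T,\qquad \tau_s\le s.$$
The function $f_s$ is released just after $x_{\tau_s}$ is chosen. A *$\tau$-algorithm* is any rule that chooses $x_t\in X$ as a function of $(f_s:\tau_s<t)$. We impose no independence, so a released cost may also carry information about later ones.

Our results use a clock determined by $\alpha/\beta$. Let $\rho\in(0,1]$ solve $\rho+\rho^{-1}=2+\alpha/\beta$, and define
$$u_k=\frac{\rho^{-k}+\rho^{k+1}}{1+\rho},\qquad c_k=\frac1{u_ku_{k+1}},\qquad \psi(t)=\sum_{j=1}^t c_{T-j},\tag{2}$$
$$r_k=\frac{c_{k+1}}{c_k}=\rho^2\,\frac{1+\rho^{2k+1}}{1+\rho^{2k+5}}.\tag{3}$$
When $\alpha=0$, we have $\psi(t)=t$ and $r_k=1$. When $\alpha>0$, $\rho$ is the constant in the lower bound of [1, Theorem 6].

The next lemma is the classical Jacobi, or ground-state, substitution. It moves the strong convexity into the clock. The proof is in Appendix A.

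**Lemma 1.** *For $k\ge0$ we have $u_k\ge1$ and $\rho^2\le r_{k+1}\le r_k\le1$, with $r_k<1$ if $\alpha>0$. If $x_t=u_{T-t}\xi_t$ for $0\le t\le T$, then*
$$\sum_{t=1}^T\big(\alpha\|x_t\|^2+\beta\|x_t-x_{t-1}\|^2\big)=\beta\sum_{t=1}^T\frac{\|\xi_t-\xi_{t-1}\|^2}{\psi(t)-\psi(t-1)}.\tag{4}$$

**Example 1.** *(Rolling Window.)* The schedule $\tau_s=(s-W)^+$ lets $x_t$ depend on $f_1,\dots,f_{t+W-1}$. This is the window $W$ of [1].

**Example 2.** *(Day-Ahead Forecasts.)* Once a day, a system operator receives 24 hourly costs, with leads from 12 to 35 hours. For a phase $j\in\{0,\dots,23\}$, the schedule is $\sigma_s^j=\big(s-12-((s+j)\bmod24)\big)^+$.

### A. Performance Metrics

Let $C_f^{\rm opt}=\min_{X^T}C_f$. The regret of an algorithm $\mathcal A$ with output $x^{\mathcal A}$ is $\mathrm{Reg}(\mathcal A,f)=C_f(x^{\mathcal A})-C_f^{\rm opt}$. We let $R(\tau)$ denote any one of
$$\inf_{\mathcal A}\sup_{f\in\mathcal L}\mathrm{Reg}(\mathcal A,f),\qquad \inf_{\mathcal A}\mathbb E_{f\sim\mu}\mathrm{Reg}(\mathcal A,f),\qquad \inf_{\mathcal A}\sup_{f\in\mathcal L}\frac{\mathrm{Reg}(\mathcal A,f)}{C_f^{\rm opt}},\tag{5}$$
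where $\mathcal A$ ranges over $\tau$-algorithms. Here $\mu$ is any discrete distribution and $\mathcal L$ is any nonempty class of instances, for example the path-length class of [1]. The third quantity is the optimal competitive ratio minus one, and requires $C_f^{\rm opt}>0$.

For rolling windows we write $R(W)$, and we assume $R(0)<\infty$. The *marginal value of prediction* is
$$\Delta(W)=R(W)-R(W+1)\ge0.$$
Note that $R(W)=0$ for $W\ge T$.

We also use a comparison that does not depend on the metric. Let a random schedule $\sigma$ equal $\sigma^i$ with probability $\lambda_i$. We say that $\tau$ *dominates* $\sigma$ if, for every choice of $\sigma^i$-algorithms $\mathcal A_i$, there is a $\tau$-algorithm $\mathcal A$ with
$$\mathrm{Reg}(\mathcal A,f)\le\sum_i\lambda_i\,\mathrm{Reg}(\mathcal A_i,f)\quad\text{for every instance } f.\tag{6}$$
Taking each $\mathcal A_i$ nearly optimal then gives $R(\tau)\le\sum_i\lambda_iR(\sigma^i)$ for every metric in (5).

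## III. Classic Approaches

Two standard techniques build new online algorithms from old ones.

### A. Averaging

By convexity, the average of several trajectories costs no more than their average cost. Averaging Fixed Horizon Control [6] rests on this fact. However, computing the average requires all the information used by each trajectory. Averaging algorithms with windows $W$ and $W+2$ therefore requires window $W+2$.

### B. Receding Horizon Iterations

The algorithms of [1] run one offline iteration per step of prediction, starting from the output of online gradient descent. Later work uses triple momentum [8] and alternating proximal steps [9] in the same way. For $l$-smooth costs, the decay rates in [1] and [8] deteriorate as $l$ grows. The analysis in [9] needs no smoothness and gives a factor $1-O(\alpha/\beta)$ per step when $\alpha\ll\beta$. In that regime, the rate in the lower bound is $\rho^2=1-\Theta(\sqrt{\alpha/\beta})$.

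## IV. Fast Algorithms

Both algorithms below use an observation from [1]: looking one stage ahead in a trajectory costs one step of prediction. Each update is one proximal step for a single $f_t$ over $X$.

### A. Receding Horizon Splicing

Let $y$ and $z$ be the outputs of any algorithms with windows $W$ and $W+2$. Put $z_0=0$ and $y_{T+1}=y_T$, and play
$$x_t=\arg\min_{x\in X}\Big\{f_t(x)+\frac\beta2\|x-z_{t-1}\|^2+\frac\beta2\|x-y_{t+1}\|^2\Big\}.\tag{7}$$

**Theorem 1.** *For every $W\ge0$, rule (7) has window $W+1$, and on every instance*
$$C_f(x)\le\tfrac12C_f(y)+\tfrac12C_f(z).$$

This already gives $\Delta(W+1)\le\Delta(W)$ for every metric in (5).

*Proof.* Each of $f_t$, $z_{t-1}$ and $y_{t+1}$ is determined by $f_1,\dots,f_{t+W}$, so the window is $W+1$.

Put $x_{T+1}=x_T$, $a=y-x$ and $b=z-x$. Then $a_0=b_0=0$ and $a_{T+1}=a_T$. Optimality in (7) gives $\beta(z_{t-1}+y_{t+1}-2x_t)\in\partial f_t(x_t)$. The switching cost has partial gradients $\beta(2x_t-x_{t-1}-x_{t+1})$, and these two vectors add up to $\beta(b_{t-1}+a_{t+1})$.

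Apply the subgradient inequality to the stage costs and expand the switching cost exactly:
$$\begin{aligned}\frac{C_f(y)+C_f(z)-2C_f(x)}\beta&\ge\sum_{t=1}^T\Big[(b_{t-1}+a_{t+1})'(a_t+b_t)+\tfrac12\|a_t-a_{t-1}\|^2+\tfrac12\|b_t-b_{t-1}\|^2\Big]\\&=\sum_{t=1}^T\|a_t+b_{t-1}\|^2+\tfrac12\|a_T+b_T\|^2\ \ge\ 0.\qquad\square\end{aligned}$$

### B. Receding Horizon Over-Relaxation

Let $\alpha>0$, and let $y$ be the output of any algorithm $\mathcal B$ with window $W$. Suppose $K$ further steps of prediction become available.

First mirror the problem. For $t\in[T]$, set $f_{2T+1-t}=f_t$ and $x^{(0)}_t=x^{(0)}_{2T+1-t}=y_t$. Fix $x_0^{(k)}=x_{2T+1}^{(k)}=0$. For $k\in[K]$ and $t\in[2T]$, define
$$x_t^{(k)}=\arg\min_{x\in X}\Big\{f_t(x)+\frac\beta2\|x-x_{t-1}^{(k)}\|^2+\frac\beta2\|x-x_{t+1}^{(k-1)}\|^2-\frac{\rho\beta}2\|x-x_t^{(k-1)}\|^2\Big\}.\tag{8}$$
This is a proximal form of successive over-relaxation [10]. It is also the update of [9] with stepsize $1/((2-\rho)\beta)$.

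At time $s=1-K,\dots,T$, Receding Horizon Over-Relaxation (RHOR) computes $x_{s+K-k}^{(k)}$ in the order $k=0,\dots,K$, skipping indices outside $[2T]$. For $s\ge1$ it plays $x_s^{(K)}$. Every input of (8) has been computed when it is needed, and no cost beyond $f_{s+K+W-1}$ is used. Thus RHOR has window $W+K$ and takes $K$ proximal steps per time step.

**Theorem 2.** *On every instance, $\mathrm{Reg}(\mathrm{RHOR},f)\le2\rho^{2K}\,\mathrm{Reg}(\mathcal B,f)$.*

The bound holds for any initial algorithm and involves no smoothness constant. Section VI shows that no horizon-independent factor below $\rho^{2K}$ is possible. The proof is in Appendix B.

## V. Performance Guarantee

### A. General Schedules

The following is our main result.

**Theorem 3.** *A schedule $\tau$ dominates a random schedule $\sigma$ if*
$$\psi(\tau_s)\le\mathbb E\,\psi(\sigma_s)\qquad\text{for all } s\in[T].\tag{9}$$

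We make two comments before the proof.

First, when $\alpha=0$, the condition says that each cost is released no later than its mean release time. This suffices even though each $\mathcal A_i$ in (6) knows its whole schedule in advance.

Second, the condition treats each release separately. Forecasts may be substitutes or complements, and their delays may be correlated, but none of this enters (9).

Let $V_\mu(\tau)$ be the minimum of $\mathbb E_\mu C_f(x^{\mathcal A})$ over $\tau$-algorithms. The main step is the following lemma, proved in Appendix C.

**Lemma 2.** *Let $\mathcal K=\{a\in\mathbb R^T:0\le a_1\le\dots\le a_T,\ a_s\le\psi(s)\ \forall s\}$. For every finitely supported $\mu$, there is a convex, coordinatewise nondecreasing function $U:\mathcal K\to\mathbb R$ such that $V_\mu(\tau)=U(\psi(\tau_1),\dots,\psi(\tau_T))$ for all schedules $\tau$.*

The second lemma passes from priors to single instances. It uses the minimax argument familiar from the comparison of experiments [11], and it holds for any finite convex switching cost.

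**Lemma 3.** *If $V_\mu(\tau)\le\sum_i\lambda_iV_\mu(\sigma^i)$ for every finitely supported $\mu$, then $\tau$ dominates $\sigma$.*

*Proof.* The set of $\tau$-algorithms is a product of copies of $X$, one for each stage and each possible list of released costs. It is compact by Tychonoff's theorem. Fix the $\mathcal A_i$ and put
$$G_f(\mathcal A)=C_f(x^{\mathcal A})-\sum_i\lambda_iC_f(x^{\mathcal A_i}).$$
Each $G_f$ is a continuous convex function of finitely many coordinates.

Let $\Omega$ be a finite set of instances. By hypothesis, $\min_{\mathcal A}\mathbb E_\mu G_f(\mathcal A)\le0$ for every $\mu$ on $\Omega$. The finite-dimensional minimax theorem gives one $\mathcal A$ with $G_f(\mathcal A)\le0$ for all $f\in\Omega$. The closed sets $\{G_f\le0\}$ therefore have the finite intersection property, so they have a common point. □

*Proof of Theorem 3:* Apply $\psi$ coordinatewise. By Lemma 2 and (9),
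$$V_\mu(\tau)=U(\psi(\tau))\le U(\mathbb E\,\psi(\sigma))\le\sum_i\lambda_iV_\mu(\sigma^i).$$
Lemma 3 completes the proof. □

### B. Prediction Windows

**Theorem 4.** *For every metric in (5) and every $W\ge0$,*
$$\Delta(W+1)\le\rho^2\,\frac{1+\rho^{2W+1}}{1+\rho^{2W+5}}\,\Delta(W).\tag{10}$$

Equivalently, $\Delta(W)/c_W$ is nonincreasing. Since $\psi(T-W)-\psi(T-W-1)=c_W$, this says that $R(W)$ is a convex function of $\psi(T-W)$ for $0\le W\le T$. There are three immediate consequences.

1. If one step of prediction is worthless, so are all later steps.
2. If each step has the same price, every locally optimal window length is globally optimal.
3. If $\alpha>0$, summing (10) gives $R(W)\le\Delta(W)/(1-r_W)$. Knowing the whole future is thus worth at most a fixed multiple of knowing one more step.

*Proof.* Put $r=r_W$. Let $\sigma$ be window $W$ with probability $r/(1+r)$, and window $W+2$ otherwise. Let $\tau$ be window $W+1$. With $j=s-W$, condition (9) reads
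$$(1+r)\,\psi((j-1)^+)\le r\,\psi(j^+)+\psi((j-2)^+).$$
For $j\le1$ the left side is zero. For $j\ge2$ the condition is $c_{T-j+1}\le r\,c_{T-j}$, that is, $r_{T-j}\le r_W$. This holds by Lemma 1, because $T-j\ge W$. Theorem 3 now gives $(1+r)R(W+1)\le rR(W)+R(W+2)$, which is (10). □

## VI. Lower Bounds

This section shows that the conditions of Section V are exact, and that the quadratic switching cost is essential.

### A. Schedules

**Theorem 5.** *Suppose $0$ is an interior point of $X$. If $\tau$ dominates $\sigma$, then (9) holds.*

*Proof.* Fix $s\in[T]$ and a vector $e\ne0$, small enough that the minimizing trajectories below stay in $X$. Consider two equally likely instances
$$f_t^\pm(x)=\frac\alpha2\|x\|^2\pm\big(\mathbf 1_{t=s}+\mathbf 1_{t=T}\,e'x\big).$$
They first differ at $f_s$. In the coordinates of Lemma 1, put $v_t=\xi_t-\xi_{t-1}$, so that $x_T=\sum_tv_t$. Completing squares shows that the regret is
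$$\sum_{t=1}^T\frac\beta{2c_{T-t}}\Big\|v_t\pm\frac{c_{T-t}}\beta e\Big\|^2.\tag{11}$$
For $t\le\tau_s$, the vector $v_t$ is the same on both instances. The mean of its term is then at least $c_{T-t}\|e\|^2/(2\beta)$, and $v_t=0$ gives this value on both. For $t>\tau_s$, the term can be made zero. Hence, for every schedule, the optimal expected and worst-case regrets on this pair are
$$R(\tau)=\frac{\|e\|^2}{2\beta}\,\psi(\tau_s).\tag{12}$$
Domination gives $R(\tau)\le\mathbb E R(\sigma)$, which is (9) for this $s$. □

Taking $s=T$ in (12) gives $R(W+K)/R(W)=\sum_{k=W+K}^{T-1}c_k\big/\sum_{k=W}^{T-1}c_k$. For $\alpha>0$, the limit as $T\to\infty$ is at least $\rho^{2K}$, since $r_k\ge\rho^2$. So the factor in Theorem 2 is optimal up to the constant 2.

### B. Regret Curves

**Theorem 6.** *Fix $T$, $\alpha$ and $\beta$. A sequence $R(0),\dots,R(T)$ with $R(T)=0$ is the optimal worst-case regret curve of some class of instances, on some action set, if and only if $\Delta(W)/c_W$ is nonnegative and nonincreasing for $0\le W<T$. The same holds for expected regret. Two instances suffice to realize any such sequence.*

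Thus Theorem 4 gives all the constraints on the marginal values of prediction, apart from their sign. When $\alpha=0$, the regret curves are exactly the nonincreasing convex sequences that end at zero. The proof is in Appendix D.

### C. Other Switching Costs

Now let $\alpha=0$, and replace the switching cost in (1) by $d(x_t-x_{t-1})$, where $d:\mathbb R^n\to\mathbb R$ is convex. For $p\in\operatorname{dom}d^*$ and $e\in\mathbb R^n$, define
$$J(p,e)=\tfrac12d^*(p+e)+\tfrac12d^*(p-e)-d^*(p)\in[0,\infty].$$
Let $\kappa(d)$ be the least $r\in[1,\infty)$ such that
$$J(p,e)\le r\,J(q,e)\qquad\text{for all } p,q\in\operatorname{dom}d^*,\ e\in\mathbb R^n,\tag{13}$$
and set $\kappa(d)=\infty$ if there is none.

**Theorem 7.** *Fix $W\ge0$ and $r\in[1,\infty)$. The inequality $\Delta(W+1)\le r\Delta(W)$ holds for all $T$, all $X$ and all metrics in (5) if and only if $r\ge\kappa(d)$. Moreover:*

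*i) $\kappa(d)=1$ if and only if $d$ is a polynomial of degree at most two.*

*ii) If $d$ is twice continuously differentiable with positive definite Hessian, then $r\ge\kappa(d)$ if and only if $\nabla^2d(v)\preceq r\nabla^2d(w)$ for all $v,w$.*

Diminishing returns therefore characterize quadratic switching costs. In one dimension, ii) gives $\kappa(d)=\sup d''/\inf d''$. For norms and the Huber cost, $\kappa(d)=\infty$, because the proof shows that a finite $\kappa(d)$ forces $\operatorname{dom}d^*$ to be affine. The proof is in Appendix E.

## VII. A Numerical Study: Day-Ahead Forecasts

Consider Example 2 with a uniformly random phase. The lead $\omega$ of each cost is then uniform on $\{12,\dots,35\}$. We compute the shortest rolling window that dominates this schedule. By Theorems 3 and 5, this requires no simulation and no demand model.

By (12) and Theorem 4, $\psi((s-w)^+)$ is a nondecreasing convex function of $\psi(T-w)$. Jensen's inequality therefore reduces (9) to the single condition $\psi(T-W)\le\mathbb E\,\psi(T-\omega)$, for $T\ge35$. When $\alpha=0$, this is $W\ge23.5$. When $\alpha>0$,
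$$c_k=\frac\rho{1-\rho}\Big(\frac{\rho^k}{u_k}-\frac{\rho^{k+1}}{u_{k+1}}\Big),$$
so as $T\to\infty$, $\psi(T-w)$ tends to a constant times $\rho^{2w}/(1+\rho^{2w+1})$. Evaluating this expression gives Table I.

**TABLE I.** Shortest rolling window that dominates day-ahead batches, for large $T$

| $\alpha/\beta$ | $\rho$ | Window (hours) |
|---|---|---|
| 0 | 1 | 24 |
| 1/90 | 0.9 | 20 |
| 1/2 | 0.5 | 15 |

## VIII. Conclusion

With a quadratic switching cost, optimal online performance is jointly convex in the release times of the costs. This determines when a fixed schedule dominates a random one and which regret curves can occur. In particular, prediction has diminishing returns, and no other convex switching cost has this property on all problems.

Two directions remain open: i) an efficient construction of the algorithm in Theorem 3 for general schedules, and ii) the sharp factor in Theorem 7 for strongly convex stage costs.

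## Appendix

We use Fenchel's theorem [12, Theorem 31.1]: if $F,G$ are proper convex functions on a Euclidean space and the relative interiors of their domains meet, then
$$\inf(F+G)=\max_g\{-F^*(g)-G^*(-g)\}.$$
Duals of this kind, involving conditional expectations, are standard in multistage stochastic optimization [13].

### A. Proof of Lemma 1

We have $u_{-1}=u_0=1$ and $u_{k+1}+u_{k-1}=(2+\alpha/\beta)u_k$. Hence $u_k$ is nondecreasing for $k\ge0$, and strictly increasing if $\alpha>0$. This gives $u_k\ge1$ and the upper bounds on $r_k=u_k/u_{k+2}$. The other inequalities follow from (3), since $(1+z)/(1+\rho^4z)$ is nondecreasing in $z\ge0$.

Put $h_t=u_{T-t}$, so that $\psi(t)-\psi(t-1)=1/(h_th_{t-1})$. The cross terms on the two sides of (4) agree. The coefficients of $\|\xi_t\|^2$ agree because $(\alpha+2\beta)h_t=\beta(h_{t-1}+h_{t+1})$ for $1\le t<T$, and $(\alpha+\beta)h_T=\beta h_{T-1}$. □

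### B. Proof of Theorem 2

The mirrored cost is
$$\tilde C(x)=C_f(x_1,\dots,x_T)+C_f(x_{2T},\dots,x_{T+1})+\frac\beta2\|x_{T+1}-x_T\|^2,$$
and its minimum is $2C_f^{\rm opt}$. Put $\varepsilon_k=\tilde C(x^{(k)})-2C_f^{\rm opt}$. Then $\varepsilon_0=2\,\mathrm{Reg}(\mathcal B,f)$ and $\mathrm{Reg}(\mathrm{RHOR},f)\le\varepsilon_K$. It suffices to show $\varepsilon_k\le\rho^2\varepsilon_{k-1}$.

Let $S$ be the shift on $(\mathbb R^n)^{2T}$, with $(Sv)_1=0$ and $(Sv)_t=v_{t-1}$. Let $H=\beta\big((\rho+\rho^{-1})I-S-S'\big)$. Then $\tilde C(x)-\frac12x'Hx$ is convex.

Put $v=x^{(k)}-x^{(k-1)}$. Optimality in (8) gives
$$\beta\big(x_{t-1}^{(k)}+x_{t+1}^{(k-1)}-2x_t^{(k)}+\rho v_t\big)\in\partial f_t(x_t^{(k)}).$$
Adding the gradient of the switching cost yields $\beta(\rho I-S')v\in\partial\tilde C(x^{(k)})$. Therefore, for every $e$,
$$\tilde C(x^{(k)}+e)-\tilde C(x^{(k)})\ge\beta v'(\rho I-S)e+\tfrac12e'He.\tag{14}$$
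Taking $e=-v$ gives
$$\varepsilon_{k-1}-\varepsilon_k\ge\frac\beta2(\rho^{-1}-\rho)\|v\|^2.$$
Next, $\|Se\|\le\|e\|$ implies $e'He\ge\frac\beta\rho\|(\rho I-S)e\|^2$. So the right side of (14) is always at least $-\frac{\beta\rho}2\|v\|^2$, which gives $\varepsilon_k\le\frac{\beta\rho}2\|v\|^2$. Combining the two bounds, $\varepsilon_{k-1}-\varepsilon_k\ge(\rho^{-2}-1)\varepsilon_k$. □

### C. Proof of Lemma 2

We extend the problem to releases that occur in the middle of a move. We then show that its value has an affine minorant near each point that is exact at that point.

*Step 1: Real release times.* Work on the support of $\mu$, with the norm $\|\xi\|_\mu^2=\mathbb E\|\xi\|^2$ on random vectors. Let $E_s$ be conditional expectation given $f_1,\dots,f_s$. Put $D_0=E_0=\mathbb E$ and $D_s=E_s-E_{s-1}$. The operators $D_0,\dots,D_T$ are mutually orthogonal projections that sum to the identity.

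Let $\phi_t(\xi)=f_t(u_{T-t}\xi)-\frac\alpha2\|u_{T-t}\xi\|^2$. This function is convex and is determined by $f_t$.

For $a\in\mathcal K$, put $a_0=0$, and let $\ell_{ts}(a)$ be the length of $[\psi(t-1),\psi(t)]\cap[a_s,\infty)$. Define
$$Q_a(\xi)=\frac\beta2\sum_{t=1}^T\sum_{s=0}^T\frac{\|D_s(\xi_t-\xi_{t-1})\|_\mu^2}{\ell_{ts}(a)},\qquad U(a)=\min_\xi\Big\{\mathbb E\sum_t\phi_t(\xi_t)+Q_a(\xi)\Big\}.$$
Here $0/0=0$, and $c/0=\infty$ for $c>0$. The minimum is over all random trajectories with $\xi_0=0$. It is finite and attained, since $X$ is compact and $\xi=0$ is feasible.

Suppose $a=\psi(\tau)$, and put $\tau_0=0$. Then $\ell_{ts}(a)=\psi(t)-\psi(t-1)$ if $\tau_s<t$, and it is zero otherwise. So $Q_a(\xi)<\infty$ exactly when $D_s\xi_t=0$ for all $t\le\tau_s$. Because $\tau$ is nondecreasing, this says that $\xi_t$ depends only on $(f_s:\tau_s<t)$. By orthogonality and (4), $U(\psi(\tau))=V_\mu(\tau)$.

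Each $\ell_{ts}$ is nonincreasing in $a$, so $U$ is nondecreasing. If $\xi$ is optimal at $a$, then $Q_b(\xi)\to Q_a(\xi)$ as $b\to a$, since every term with $\ell_{ts}(a)=0$ has zero numerator. Hence $U$ is upper semicontinuous.

*Step 2: The dual.* For random vectors $g_1,\dots,g_T$, put $P_t=\sum_{j\ge t}g_j$. Then $\sum_tg_t'\xi_t=\sum_tP_t'(\xi_t-\xi_{t-1})$. The domain of $Q_a$ is a subspace containing all deterministic trajectories, so it meets the relative interior of the domain of $\mathbb E\sum_t\phi_t$. Fenchel's theorem gives $U(a)=\max_g\Gamma_a(g)$, where
$$\Gamma_a(g)=-\mathbb E\sum_t\phi_t^*(g_t)-\frac1{2\beta}\sum_{t,s}\ell_{ts}(a)\|D_sP_t\|_\mu^2.\tag{15}$$

Fix $a$. We claim that some maximizer satisfies
$$D_sg_t=0\quad\text{whenever } t<s\text{ and }\psi(t)\le a_s.\tag{16}$$
Let $k(t)=\max\big(\{t\}\cup\{s:a_s<\psi(t)\}\big)$. Starting from any maximizer, replace each $g_t$ by $E_{k(t)}g_t$.

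Since $k(t)\ge t$, the conditioning fixes $\phi_t$. By Jensen's inequality, the first term of (15) does not decrease. The component $D_sP_j$ changes only if $s>k(t)$ for some $t\ge j$. In that case $a_s\ge\psi(t)\ge\psi(j)$, so $\ell_{js}(a)=0$. The second term is therefore unchanged, and the new $g$ is a maximizer.

Because $a$ is nondecreasing, the conditions in (16) imply $s>k(t)$. This proves the claim.

*Step 3: A local affine minorant.* For $s\in[T]$, let $m_s$ be the least $t\in[s]$ such that $t=s$ or $\psi(t)>a_s$. The set
$$\mathcal N=\{b\in\mathcal K:b_s\le\psi(m_s)\ \forall s\}$$
is a neighborhood of $a$ in $\mathcal K$: each of its constraints either is strict at $a$ or already holds on $\mathcal K$.

By (16), $D_sP_t=D_sP_1$ for $t\le m_s$. For $b\in\mathcal N$, we have $\sum_{t\le m_s}\ell_{ts}(b)=\psi(m_s)-b_s$, while $\ell_{ts}(b)$ is constant for $t>m_s$. Thus, for $b\in\mathcal N$,
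$$U(b)\ge\Gamma_b(g)=U(a)+\frac1{2\beta}\sum_{s=1}^T(b_s-a_s)\|D_sP_1\|_\mu^2.\tag{17}$$

*Step 4: Convexity.* Restrict $U$ to a segment in $\mathcal K$ and subtract its chord. This gives an upper semicontinuous function $F$ on $[0,1]$ with $F(0)=F(1)=0$.

Suppose $\max F>0$, and let $\theta\in(0,1)$ be the largest maximizer. By (17), there is a slope $m$ such that $F(\theta')\ge F(\theta)+m(\theta'-\theta)$ for $\theta'$ near $\theta$. Maximality forces $m=0$. Then points slightly larger than $\theta$ are also maximizers, a contradiction. Hence $F\le0$, and $U$ is convex. □

### D. Proof of Theorem 6

Necessity is Theorem 4. For sufficiency, the hypothesis lets us choose $e_0,\dots,e_{T-1}\ge0$ with
$$\frac{\Delta(W)}{c_W}=\sum_{j<T-W}\frac{e_j^2}{2\beta},\qquad 0\le W<T.$$
Let $X=[-B,B]^T$, with coordinates $x^0,\dots,x^{T-1}$ and $B$ large enough to contain the minimizing trajectories below. Take two equally likely instances:
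$$f_t^\pm(x)=\frac\alpha2\|x\|^2+e_t|x^t|\quad(1\le t<T),\qquad f_T^\pm(x)=\frac\alpha2\|x\|^2\pm\sum_je_jx^j.$$
The problem separates by coordinate. In coordinate $j$, use Lemma 1 and put $v_t=\xi_t-\xi_{t-1}$. The cost is
$$\Big[\sum_{t\le j}\frac{\beta v_t^2}{2c_{T-t}}+e_j\big(u_{T-j}|\xi_j|\pm\xi_j\big)\Big]+\sum_{t>j}\Big(\frac{\beta v_t^2}{2c_{T-t}}\pm e_jv_t\Big).$$
Since $u_{T-j}\ge1$, the first bracket is nonnegative, and it vanishes when $v_1=\dots=v_j=0$. The remaining terms are handled as in (11). With window $W$, the sign is unknown exactly at the stages $t\le T-W$. The optimal expected and worst-case regrets therefore both equal
$$\sum_j\frac{e_j^2}{2\beta}\sum_{j<t\le T-W}c_{T-t}.$$
This vanishes at $W=T$ and has the prescribed differences. □

### E. Proof of Theorem 7

Write $\mathcal D=\operatorname{dom}d^*$, and let $Z$ be the linear space parallel to its affine hull.

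*Step 1: A reformulation.* Assume (13), and take $q$ in the relative interior of $\mathcal D$. Then $J(q,e)<\infty$ for all $e$ in some ball of $Z$ around zero. By (13), $\mathcal D\pm e\subset\mathcal D$ for these $e$, so $\mathcal D$ is affine. For $p,q\in\mathcal D$, the function
$$e\mapsto r\,d^*(q+e)-d^*(p+e),\qquad e\in Z,\tag{18}$$
is continuous. By (13) it is midpoint convex, and hence convex. Conversely, if $\mathcal D$ is affine and all the functions (18) are convex, then (13) holds.

*Step 2: Sufficiency.* Assume (13), and let $\mu$ be finitely supported. Use $E_s$ and $P_t$ as in Appendix C, with $E_s$ the identity for $s\ge T$. With window $w$, the increment $x_t-x_{t-1}$ is a function of $f_1,\dots,f_{t+w-1}$. Fenchel's theorem applies as before and gives $V_\mu(w)=\max_g\Lambda_w(g)$, where
$$\Lambda_w(g)=-\mathbb E\sum_{t=1}^T\big[f_t^*(g_t)+d^*(-E_{t+w-1}P_t)\big].$$

Take a maximizer for $w=W+1$, and replace each $g_t$ by $E_{t+W}g_t$. This leaves the $d^*$ terms unchanged. By Jensen's inequality it does not increase $\mathbb Ef_t^*(g_t)$. So $g$ remains a maximizer. Define
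$$p_t=-E_{t+W}P_t\in\mathcal D,\qquad \bar p_t=E_{t+W-1}p_t\in\mathcal D,\qquad e_t=p_t-\bar p_t\in Z,$$
and put $e_{T+1}=0$. Since $g_t=E_{t+W}g_t$, we have $-E_{t+W+1}P_t=p_t+e_{t+1}$.

Using this same $g$ in the duals for windows $W$ and $W+2$ gives
$$V_\mu(W)-V_\mu(W+1)\ge\sum_{t=1}^T\mathbb E\big[d^*(\bar p_t+e_t)-d^*(\bar p_t)\big],\tag{19}$$
$$V_\mu(W+1)-V_\mu(W+2)\le\sum_{t=2}^T\mathbb E\big[d^*(p_{t-1}+e_t)-d^*(p_{t-1})\big].\tag{20}$$
Given $f_1,\dots,f_{t+W-1}$, the vectors $\bar p_t$ and $p_{t-1}$ are fixed, and $e_t$ has mean zero. Jensen's inequality for (18) bounds each term of (20) by $r$ times the corresponding term of (19). The term $t=1$ of (19) is nonnegative. Hence
$$(1+r)V_\mu(W+1)\le rV_\mu(W)+V_\mu(W+2).$$
Lemma 3 now gives $\Delta(W+1)\le r\Delta(W)$ for every metric.

*Step 3: Necessity.* Suppose $J(p,e)>rJ(q,e)$, so that $J(q,e)<\infty$. Let $T=W+2$ and, with equally likely signs,
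$$f_1(x)=(q-p)'x,\qquad f_t=0\quad(1<t<T),\qquad f_T^\pm(x)=-(q\pm e)'x.$$
In terms of $v_t=x_t-x_{t-1}$, the total cost is
$$d(v_1)-(p\pm e)'v_1+\sum_{t\ge2}\big(d(v_t)-(q\pm e)'v_t\big).$$

First allow all actions in $\mathbb R^n$. Knowing the sign lowers the infimal expected cost of step 1 by $J(p,e)$, and that of any later step by $J(q,e)$. Windows $W$, $W+1$ and $W+2$ leave the first two steps, the first step and no step uninformed, respectively. So $V_\mu(W)$ and $V_\mu(W+1)$ are finite, and
$$V_\mu(W)-V_\mu(W+1)=J(q,e),\qquad V_\mu(W+1)-V_\mu(W+2)=J(p,e),$$
where the last value may be infinite.

Now let $X$ be a ball of radius $B$ around zero. As $B\to\infty$, the three optimal costs decrease to these unconstrained values. For large $B$, expected regret therefore satisfies $\Delta(W+1)>r\Delta(W)$.

*Step 4: Statements i) and ii).* Suppose $\kappa(d)=1$. Exchanging $p$ and $q$ shows that every function (18) with $r=1$ is affine. All third differences of $d^*$ on $\mathcal D$ then vanish. Being continuous, $d^*$ is a polynomial of degree at most two on $\mathcal D$, by Fréchet's classical theorem. Since $d=d^{**}$ is finite, its quadratic part is positive definite on $Z$. Taking the conjugate shows that $d$ has degree at most two.

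Conversely, the conjugate of a convex quadratic is a quadratic restricted to an affine set. So $J(p,e)$ does not depend on $p$, and $\kappa(d)=1$.

For ii), each of the two conditions implies $\mathcal D=\mathbb R^n$. Indeed, (13) makes $\mathcal D$ an affine set containing the open set $\nabla d(\mathbb R^n)$, while the Hessian inequality makes $d$ strongly convex. In either case $\nabla d$ is a diffeomorphism of $\mathbb R^n$, and $\nabla^2d^*(\nabla d(v))=\nabla^2d(v)^{-1}$. Convexity of all the functions (18) is then equivalent to $\nabla^2d(w)^{-1}\preceq r\nabla^2d(v)^{-1}$ for all $v,w$. This is the stated inequality. □

## References

[1] Y. Li, G. Qu, and N. Li, "Online optimization with predictions and switching costs: Fast algorithms and fundamental limits," arXiv:1801.07780, 2018.

[2] R. Radner and J. E. Stiglitz, "A nonconcavity in the value of information," in *Bayesian Models in Economic Theory*. Elsevier, 1984.

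[3] H. Chade and E. E. Schlee, "Another look at the Radner–Stiglitz nonconcavity in the value of information," *Journal of Economic Theory*, vol. 107, pp. 421–452, 2002.

[4] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "The power of predictions in online control," in *Advances in Neural Information Processing Systems*, 2020.

[5] A. Millner and D. Heyen, "Prediction: The long and the short of it," *American Economic Journal: Microeconomics*, vol. 13, no. 1, 2021.

[6] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *International Green Computing Conference*, 2012.

[7] Y. Li and N. Li, "Leveraging predictions in smoothed online convex optimization via gradient-based algorithms," in *Advances in Neural Information Processing Systems*, 2020.

[8] Y. Li, X. Chen, and N. Li, "Online optimal control with linear dynamics and predictions: Algorithms and regret analysis," in *Advances in Neural Information Processing Systems*, 2019.

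[9] S. Senapati, A. Shenai, and K. Rajawat, "Proximal algorithms for smoothed online convex optimization with predictions," arXiv:2212.04459, 2022.

[10] D. Young, "Iterative methods for solving partial difference equations of elliptic type," *Transactions of the American Mathematical Society*, vol. 76, pp. 92–111, 1954.

[11] D. Blackwell, "Equivalent comparisons of experiments," *Annals of Mathematical Statistics*, vol. 24, pp. 265–272, 1953.

[12] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[13] R. T. Rockafellar and R. J.-B. Wets, "Deterministic and stochastic optimization problems of Bolza type in discrete time," *Stochastics*, vol. 10, pp. 273–312, 1983.
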